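# Approximate Separability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set function is approximately modular when, across every cut of the ground set, it is close to a function of one side plus a function of the other. Such a function is known to be close to a modular one. We show that this passage from cuts to global structure holds for every rank, with errors averaged over any product distribution.

Our main result is an inverse theorem with polynomial, dimension-free bounds. A bounded function that passes the multiplicative modularity test with bias $\delta$ has correlation $\delta^{O(1)}$ with the complex exponential of a modular function times a polynomial of degree $O(\log(1/\delta))$. The earlier bounds known to us are exponential. A Hilbert space form of the theorem shows that a unit-norm set function within $\epsilon$ of rank $r$ across half of the cuts is within $\epsilon+\delta$ of tensor rank $(r/\delta)^{O(\log n)}$.

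We also reconstruct such approximations from queries in quasi-polynomial time. This gives an agnostic learner for every function of small two-party communication complexity under a random cut. Finally, we show that the $\log n$ in the exponent is necessary, and that for worst-case error a factor $\Omega(\log n)$ must be lost.

## I. Introduction

A function $f$ on the subsets of $[n]$ is approximately modular if, for all $X,Y$,

$$|f(X)+f(Y)-f(X\cup Y)-f(X\cap Y)|\le 1.$$

Chierichetti, Das, Dasgupta, and Kumar [5] proved that such a function is $O(\log n)$-close to a modular function, and conjectured that this is tight. A theorem of Kalton and Roberts [17] in fact gives $O(1)$. It was also shown in [5] that polynomially many queries find only a $\widetilde\Theta(\sqrt n)$-close modular function.

The hypothesis is a statement about cuts. Up to a constant factor, it says that for every $S\subseteq[n]$ the value $f(X)$ is close to $u_S(X\cap S)+v_S(X\setminus S)$. The conclusion separates all $n$ elements at once. Separating them one cut at a time would accumulate $n$ errors, and the content of the theorem is that this accumulation can be avoided.

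The matrix $u_S+v_S$ has rank two. Many other functions have small rank, exactly or approximately, across every cut. Examples are parities, counting modulo an integer, halfspaces, decision trees, and all functions with cheap two-party protocols. For these, repeated cutting is worse still: the errors add up and the ranks multiply, to $r^{n-1}$. We ask the two questions of [5] in this generality. Does low rank across cuts force a global decomposition? Can the decomposition be found from queries?

*Our contributions:* We answer both questions positively when errors are averaged over a product distribution. The central quantity is the *exchange value* $\operatorname{ex}(f)$. It is the average of $f(X)f(Y)\overline{f(X')f(Y')}$ over two random pairs with the same union and the same intersection.

Our main result (Section IV) determines this quantity up to polynomial factors. If $\|f\|=1$ and $\operatorname{ex}(f)\ge\delta$, then there is a product function $p$ such that $f$ has weight $\delta^{O(1)}$ on the span of the products that differ from $p$ in $O(\log(1/\delta))$ factors. The constants do not depend on $n$, on the alphabet, or on the distribution. Three consequences follow.

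- The modular law forces a global modular component, modulo $2\pi$, even when it holds only with a small bias (Corollary 13).
- If $f$ is within $\epsilon$ of rank $r$ across half of the cuts, then it is within $\epsilon+\delta$ of a sum of $\operatorname{poly}(r/\delta)$ functions of the above kind (Theorem 14). The error $\epsilon$ is not amplified at all.
- Flattening ranks determine approximate tensor rank, and partial derivatives determine approximate Waring rank, in the sense that small flattening ranks give quasi-polynomial upper bounds on both (Corollary 15).

A separate argument (Section III) gives a reconstruction algorithm that runs in time $(r/\delta)^{O(\log n)}$. As one application, any function of $k$ halfspaces can be learned agnostically with queries, to excess error $\delta$, in time $n^{O(k\log(k/\delta))}$ under every product distribution on the cube.

Section V shows that the factor $\log n$ in the exponent of $1/\delta$ cannot be improved. It also explains why we average the error. In the $\ell_\infty$-distance, already at rank $O(\log n)$, the loss of $\Omega(\log n)$ conjectured in [5] does occur. We do not know whether a loss of $O(\log n)$ suffices in that distance, or whether our dependence on $r$ is optimal.

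The algorithm fixes one factor of a product function at a time. It uses a potential that interpolates between the exchange value and the norm, and some choice of the next factor always loses only an $O(1/n)$ fraction of this potential. The existential proof conditions $f$ on three disjoint random sets of coordinates. Each conditioning predicts the remaining coordinates. We show that three independent predictions agree with polynomial probability, and then glue two of them into one product function.

*Related work:* The constants in the Kalton–Roberts theorem were improved in [7], [14]. Those works concern additive structure and worst-case error.

The exchange value is the acceptance probability of the quantum product test, which Harrow and Montanaro [13] analyzed for values close to 1. Soleimanifar and Wright [21] analyzed it by induction on the coordinates, and Section III borrows this scheme. The same quantity defines the *swap norm* of Bhangale, Khot, Liu, and Minzer [2], whose work is the closest to ours. They show that a bounded function with non-negligible swap norm correlates with a product function after a random restriction, and hence globally with a product function times a low-degree function. The qualitative form of Theorem 12 is therefore theirs. Their bounds are exponential in a power of $1/\delta$. Ours are polynomial for the correlation and logarithmic for the degree, and our main theorem needs no boundedness. Conditioning on a well-chosen number of random coordinates is an idea from correlation rounding [19] and from quantum de Finetti theorems [4].

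Tensors of small rank across every cut appear in algebraic complexity as read-once oblivious branching programs that are small in every order. Ramya and Tengse [20] and Bhargava and Tengse [3] study how these compare with short sums of products, and relate this to Waring rank. We give a quasi-polynomial bound for the approximate version of this comparison; we do not settle the exact version. Florido-Llinàs et al. [9] obtain product decompositions for translation-invariant and for generic tensors of this kind.

Our algorithm is an analog, for arbitrary product functions, of the search for large Fourier coefficients [11], [18] and of its agnostic use in [12]. For a halfspace under the uniform distribution, polynomial regression takes time $n^{\operatorname{poly}(1/\delta)}$ [16]. With queries, time $\operatorname{poly}(n)2^{\operatorname{poly}(1/\delta)}$ is known in Gaussian space [6]. The passage from correlation to approximation is standard, and we follow [8], [10], [15].

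## II. Preliminaries

Let $n\ge2$ and let $\Omega=\Omega_1\times\cdots\times\Omega_n$ be a finite set carrying a product distribution of full support. Let $m=\max_i|\Omega_i|$. Set functions are the case $\Omega_i=\{0,1\}$. Write $H_i=L^2(\Omega_i)$ and $H=L^2(\Omega)=\bigotimes_iH_i$, over $\mathbb C$, with $\langle f,g\rangle=E[\bar fg]$. Every tensor with the Frobenius norm can be regarded as an element of such a space.

A *product function* has the form $\prod_ip_i(x_i)$. If it has norm 1, we take each $p_i$ to have norm 1. A *modular function* has the form $\sum_iw_i(x_i)$ with real $w_i$.

**Definition 1** (Ranks)**.** *The* rank of $f$ across the cut $S\subseteq[n]$ *is the rank of the matrix $f(x_S,x_{[n]\setminus S})$. The* tensor rank *of $f$ is the least number of product functions whose sum is $f$.*

The tensor rank bounds the rank across every cut. We write $\sigma_1(f,S)\ge\sigma_2(f,S)\ge\cdots$ for the singular values of $f$ across $S$, normalized so that their squares sum to $\|f\|^2$.

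On $H\otimes H$, let $\Pi_i$ be the average of the identity and the map that exchanges the two copies of coordinate $i$. The $\Pi_i$ are commuting orthogonal projections. Let $\Pi_A=\prod_{i\in A}\Pi_i$.

**Definition 2** (Exchange value)**.** $\operatorname{ex}(f)=\langle f\otimes f,\ \Pi_{[n]}(f\otimes f)\rangle$.

For set functions, $\Pi_{[n]}$ is the conditional expectation given $(X\cap Y,X\cup Y)$, so this agrees with the description in Section I. Expanding the product of the $\Pi_i$ gives, for a uniform cut $S$,

$$\operatorname{ex}(f)=E_S\sum_j\sigma_j(f,S)^4\le\|f\|^4. \tag{1}$$

**Observation 3.** *Suppose that for an $\alpha$ fraction of the cuts $S$ there is a function $c_S$, of rank at most $r$ across $S$, with $\|c_S\|\le1$ and $|\langle h,c_S\rangle|\ge\delta$. Then $\operatorname{ex}(h)\ge\alpha\delta^4/r$.*

*Proof:* For such a cut, $\sum_{j\le r}\sigma_j(h,S)^2\ge\delta^2$. Apply the Cauchy–Schwarz inequality and (1). ∎

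*Notation:* For a function $a$ of the coordinates in $A$, the *contraction* $f_a=E_{x_A}[\bar af]$ is a function of the other coordinates. We write $aa^*$ for the operator $g\mapsto\langle a,g\rangle a$, and $\preceq$ for the semidefinite order. An operator on some of the coordinates acts as the identity on the rest. A function of no coordinates is a scalar $c$, with $\operatorname{ex}(c)=|c|^4$. All implied constants are absolute.

## III. A quasi-polynomial reconstruction algorithm

In this section $\Omega=2^{[n]}$ and the product distribution is given. Running time counts queries, random draws, and real arithmetic operations.

**Theorem 4.** *Let $f:2^{[n]}\to[-1,1]$. Suppose that for an $\alpha$ fraction of the cuts $S$ there is a function $c_S:2^{[n]}\to[-1,1]$, of rank at most $r$ across $S$, with $E|f-c_S|\le\epsilon$. Given $r$, $\alpha$, $\delta\le1/2$, and oracle access to $f$, a randomized algorithm runs in time $(r/(\alpha\delta))^{O(\log n)}$ and outputs $g=\sum_ja_j\cos w_j$, with each $w_j$ modular. With probability at least $2/3$, it holds that $E|f-g|\le\epsilon+\delta$.*

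We first show how to remove one coordinate (Lemma 5), then how to find one term of $g$ (Lemma 6), and then assemble the terms.

### A. Removing one coordinate

Let $\theta=1/(14\ln(5n^2))$. For a function $g$ of any number of coordinates, define

$$\Phi(g)=\frac{\operatorname{ex}(g)}{\|g\|^{4(1-\theta)}},\qquad\Phi(0)=0.$$

This potential is homogeneous of degree $4\theta$. By (1) we have $\Phi(g)\le\|g\|^{4\theta}$, with equality for scalars.

**Lemma 5.** *For every $g$ there is a unit function $u$ of its first coordinate such that $\Phi(g)\le\left(1+\frac1{8n}\right)\Phi(g_u)$.*

*Proof:* Assume $\|g\|=1$, and let $\Phi^*$ be the maximum of $\Phi(g_u)$ over unit $u$. The singular value decomposition gives an orthonormal basis $e,e'$ of $H_1$ with $g_e\perp g_{e'}$ and $\lambda=\|g_{e'}\|^2\le1/2$. Set

$$s=\min\left(\frac1{2\lambda},n\right)\ge1,\qquad\kappa=\frac1{2s}\le\lambda+\frac1{2n}.$$

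Let $v=e+\sqrt s\,ze'$, where $z$ is a standard complex Gaussian. The symmetric subspace of $H_1\otimes H_1$ has the orthonormal basis $e\otimes e$, $(e\otimes e'+e'\otimes e)/\sqrt2$, $e'\otimes e'$. In this basis $E[(vv^*)^{\otimes2}]=\operatorname{diag}(1,2s,2s^2)$. Hence

$$\Pi_1\preceq(1-\kappa)(ee^*)^{\otimes2}+\kappa\,E[(vv^*)^{\otimes2}].$$

Tensoring with the other $\Pi_i$ gives

$$\operatorname{ex}(g)\le(1-\kappa)\operatorname{ex}(g_e)+\kappa\,E[\operatorname{ex}(g_v)]. \tag{2}$$

By homogeneity, $\operatorname{ex}(g_v)\le\Phi^*\|v\|^{4\theta}\|g_v\|^{4(1-\theta)}$. We have $E\|v\|^4=1+2s+2s^2\le5n^2$, and $(5n^2)^\theta\le13/12$. Put

$$a=\|g_e\|^4=(1-\lambda)^2,\qquad b=E\|g_v\|^4=(1-\lambda)^2+2s\lambda(1-\lambda)+2s^2\lambda^2\le3.$$

Then $(1-\kappa)a+\kappa b=1-\lambda+s\lambda^2\le1-\lambda/2$. We apply Hölder's inequality to (2), and then the concavity of $t^{1-\theta}$:

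$$\begin{aligned}
\operatorname{ex}(g)&\le\Phi^*\left((1-\kappa)a^{1-\theta}+\tfrac{13}{12}\kappa b^{1-\theta}\right)\le\Phi^*\left((1-\lambda/2)^{1-\theta}+\kappa/4\right)\\
&\le\Phi^*\left(1-\frac\lambda4+\frac\lambda4+\frac1{8n}\right).
\end{aligned}$$

Since $\Phi(g)=\operatorname{ex}(g)$, this is the required bound. ∎

### B. Finding one modular function

**Lemma 6.** *For each $\gamma\le1/2$ there are $\beta=\gamma^{O(\log n)}$ and an algorithm with the following guarantee. Given oracle access to $h:2^{[n]}\to[-1,1]$, it runs in time $\beta^{-O(1)}\log(1/\zeta)$. With probability $1-\zeta$, it either returns a modular $w$ with $E[h\cos w]\ge\beta$, or correctly reports that $\operatorname{ex}(h)<\gamma$.*

*Proof:* Every candidate $w$ is checked by sampling before it is returned, so it suffices to find one when $\operatorname{ex}(h)\ge\gamma$. Let $\eta=(\gamma/2)^{1/(4\theta)}$, which is at most $\gamma/n$.

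We choose unit functions $u_1,\dots,u_n$ in order. Writing $h_j=h_{u_1\cdots u_j}$, we maintain

$$\Phi(h_j)\ge\gamma\left(1-\frac j{2n}\right). \tag{3}$$

This holds for $j=0$ because $\|h\|\le1$. Let $\widetilde\Phi$ be defined like $\Phi$, with $\max(\|g\|,\eta)$ in the denominator in place of $\|g\|$. Then $\widetilde\Phi\le\Phi$. The two agree when $\Phi(g)\ge\gamma/2$, since this forces $\|g\|\ge\eta$. By Lemma 5, it therefore suffices to choose $u_{j+1}$ maximizing $\widetilde\Phi(h_{j+1})$ to within $\gamma/(4n)$.

The value $\widetilde\Phi(h_{j+1})$ is an $\eta^{-O(1)}$-Lipschitz function of $\operatorname{ex}(h_{j+1})$ and $\|h_{j+1}\|^2$, and these are $O(1)$-Lipschitz in $u_{j+1}$. So we can search over a net of $\eta^{-O(1)}$ unit vectors of the two-dimensional space $H_{j+1}$, chosen to vanish nowhere.

To estimate the two quantities, expand each occurrence of $h_{j+1}$ using an independent sample of the first $j+1$ coordinates. The resulting unbiased estimators have second moment at most 1, because $|h|\le1$ and $\|u_1\cdots u_{j+1}\|=1$. Medians of means give the needed accuracy within the time bound. At the end, (3) shows that $p=u_1\cdots u_n$ satisfies $|\langle p,h\rangle|\ge\eta$.

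Write $p=e^{\ell+i\phi}$ with $\ell,\phi$ modular. Let $\tau=\ln(2/\eta)$ and $\tilde p=e^{\tau-|\ell-\tau|+i\phi}$. Then $\tilde p=p$ where $|p|\le e^\tau$, and elsewhere $|p-\tilde p|\le|p|\le e^{-\tau}|p|^2$. Hence $|\langle\tilde p,h\rangle|\ge\eta/2$. For a standard Cauchy variable $\xi$ we have $E[e^{i\xi t}]=e^{-|t|}$, and so

$$\tilde p=\frac2\eta\,E_\xi\left[e^{iw_\xi}\right],\qquad w_\xi=\phi+\xi(\ell-\tau).$$

Thus $E_\xi|\langle e^{iw_\xi},h\rangle|\ge\eta^2/4$. Each correlation is at most 1, so it is at least $\eta^2/8$ with probability at least $\eta^2/8$. We try enough values of $\xi$, estimate their correlations, and add a constant to the best $w_\xi$ to align its phase. This proves the lemma with $\beta=\eta^2/16$. ∎

### C. Proof of Theorem 4

Let $\psi(t)=\sqrt{t^2+\delta^2}$. It is convex, with $|t|\le\psi(t)\le|t|+\delta$, $|\psi'|\le1$, and $\psi''\le1/\delta$. We decrease $J(g)=E[\psi(g-f)]\ge0$, starting from $g=0$, where $J\le2$. Let $\gamma=\alpha\delta^4/r$, take $\beta$ from Lemma 6, and put $D=4/\beta$. In each round, set $h=\psi'(g-f)$ and proceed as follows.

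(i) Run Lemma 6 on $h$. If it returns $w$, replace $g$ by $g-\delta\beta\cos w$.

(ii) Otherwise, estimate $E[hg]$ to within $\delta/2$. If the estimate exceeds $3\delta/2$, multiply $g$ by $1-\delta^2/D^2$. If not, output $g$.

For every real function $q$ we have $J(g-q)\le J(g)-E[hq]+\|q\|^2/(2\delta)$. So step (i) decreases $J$ by at least $\delta\beta^2/2$. As long as $|g|\le D$, step (ii) decreases $J$ by at least $\delta^3/(2D^2)$. There are thus at most $4/(\delta\beta^2)$ steps of the first kind, which keeps $|g|\le D$. The total number of rounds is $(\delta\beta)^{-O(1)}$, and we choose the failure probabilities accordingly.

On termination, $\operatorname{ex}(h)<\gamma$ and $E[hg]\le2\delta$. By Observation 3, some $c_S$ has $|E[hc_S]|<\delta$. Convexity gives

$$E|f-g|\le J(g)\le J(c_S)+E[h(g-c_S)]\le\epsilon+4\delta.$$

Running the algorithm with $\delta/4$ in place of $\delta$ proves the theorem. ∎

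### D. Agnostic learning

**Corollary 7.** *Let $f,c:2^{[n]}\to\{-1,1\}$. Suppose that, for half of the cuts, some deterministic $b$-bit two-party protocol computes $c$ outside a set of measure $\delta$. From oracle access to $f$ one can find, in time $n^{O(b+\log(1/\delta))}$, a hypothesis that differs from $f$ with probability at most $\Pr[f\ne c]+O(\delta)$.*

*Proof:* The function $c_S$ computed by the protocol has rank at most $2^b$ across $S$, and $E|f-c_S|\le2\Pr[f\ne c]+2\delta$. Take $g$ from Theorem 4. For $t$ uniform in $[-1,1]$, the sign of $g-t$ differs from $f$ with probability at most $E|f-g|/2$. A nearly best $t$ is found by sampling. ∎

Across a cut, a halfspace compares two independent real numbers $U$ and $V$. Partition the line into $O(1/\delta)$ intervals, each of which is a single point or contains $U$ with probability at most $\delta$. Announcing the interval that contains $U$ decides the comparison, except with probability $\delta$. Hence any function of $k$ halfspaces has $b=O(k\log(k/\delta))$, which gives the running time stated in Section I.

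## IV. An existential dimension-free bound

We now prove the main result. For a unit product function $p$, let

$$Q_i=I-p_ip_i^*,\qquad N_p=\sum_iQ_i.$$

The $Q_i$ are commuting projections, so $N_p$ has integer eigenvalues. Let $V_k(p)$ be the sum of its eigenspaces with eigenvalue at most $k$. This is the span of the product functions that differ from $p$ in at most $k$ factors. It has an orthonormal basis of at most $(nm)^k$ product functions. If $|p|\equiv1$, then $V_k(p)$ consists of the functions $pq$ with $q$ of *degree* at most $k$, meaning that $q$ is a sum of functions of $k$ coordinates each.

**Theorem 8.** *There is an absolute constant $C$ with the following property. If $\|f\|=1$, $0<\delta\le1/2$, and $\operatorname{ex}(f)\ge\delta$, then some unit product function $p$ satisfies*

$$\langle f,2^{-N_p}f\rangle\ge\delta^C.$$

*In particular, for $k=\lceil C\log_2(1/\delta)\rceil$, the projection of $f$ on $V_k(p)$ has squared norm at least $\delta^C/2$. Some unit product function therefore has correlation $\delta^{O(\log(nm))}$ with $f$.*

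The theorem has a converse. Since $2^{-N_p}=\bigotimes_i(I+p_ip_i^*)/2$, writing $p_S=\prod_{i\in S}p_i$ we have

$$\langle f,2^{-N_p}f\rangle=E_S\|f_{p_S}\|^2\le E_S\left[\sigma_1(f,S)^2\right]\le\sqrt{\operatorname{ex}(f)}. \tag{4}$$

### A. Outline of the method

Fix $f$ and $\delta$ as in Theorem 8, and put $B=17\ln(1/\delta)$. Give the unit sphere of $H_i$ the unitarily invariant measure of total mass $\binom{|\Omega_i|+1}{2}$. By Schur's lemma, $\int(uu^*)^{\otimes2}\,du=\Pi_i$.

A *probe* on $A\subseteq[n]$ is a product $a=\prod_{i\in A}u_i$ of unit functions. We write $da$ for the product of the above measures, so that $\int(aa^*)^{\otimes2}\,da=\Pi_A$. Let $d(a)=\|f_a\|^2$. Since $\Pi_A\preceq I$, every $M\succeq0$ acting on the coordinates outside $A$ satisfies

$$\int\langle f_a,Mf_a\rangle^2\,da\le\langle f,Mf\rangle^2,\qquad\text{and in particular}\qquad\int d(a)^2\,da\le1. \tag{5}$$

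For $i\notin A$, let $\rho_i^a$ be the marginal of $f_a/\|f_a\|$ on coordinate $i$. This is the positive semidefinite operator of trace 1 on $H_i$ with $\langle u,\rho_i^au\rangle=d(au)/d(a)$; it is arbitrary if $d(a)=0$. We regard it as the prediction that the probe makes for coordinate $i$. The *disagreement* of two such operators is

$$\Delta(\rho,\rho')=1-\operatorname{tr}(\rho\rho')\in[0,1].$$

For rank-one projections this is half the squared Frobenius distance. Averaging over independent spectral decompositions therefore gives, in general,

$$\Delta(\rho,\rho')\le2\Delta(\rho,\rho'')+2\Delta(\rho',\rho''). \tag{6}$$

We use three probes on disjoint sets. Section IV-B assigns a weight to such triples and bounds the total weight from below. Section IV-C deduces that the probes agree on the coordinates that none of them touches. Section IV-D extends the agreement to all coordinates on which two probes both make a prediction. In Section IV-E, two of the probes define $p$, and the third certifies that $f$ has large weight near $p$.

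### B. Triples of probes

For probes $a_1,a_2,a_3$ on disjoint sets $A_1,A_2,A_3$, write $a=a_1a_2a_3$ and

$$W=d(a_1)\,d(a_2)\,d(a_3)\,d(a),\qquad Y(A_1,A_2,A_3)=\int W\,da_1\,da_2\,da_3.$$

**Lemma 9.** *For all disjoint $A_1,A_2,A_3$, we have $Y(A_1,A_2,A_3)\ge e^{-B}$.*

*Proof:* Define $K_A=\int d(a)\,aa^*\,da$, the integral being over probes on $A$. For every $g\in H$,

$$\langle g,K_Ag\rangle=\langle g\otimes f,\ \Pi_A(g\otimes f)\rangle.$$

So $K=K_{[n]}$ satisfies $0\preceq K\preceq K_A\preceq I$ and $\langle f,Kf\rangle\ge\delta$. The operators $K_j=K_{A_j}$ act on disjoint coordinates. Hence they commute, and $Y=\langle f,K_1K_2K_3f\rangle$.

Let $\tau=\delta/12$. In a common eigenbasis of the $K_j$, write $f$ as an orthogonal sum $f_0+f_1+f_2+f_3$. Here $f_0$ is supported where all three eigenvalues are at least $\tau$, and $f_j$ is supported where the eigenvalue of $K_j$ is below $\tau$. Since $K\preceq K_j$,

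$$\sqrt\delta\le\|K^{1/2}f\|\le\|f_0\|+\sqrt\tau\sum_{j=1}^3\|f_j\|\le\|f_0\|+\sqrt{3\tau}.$$

Thus $\|f_0\|^2\ge\delta/4$, and $Y\ge\tau^3\delta/4=\delta^4/6912\ge\delta^{17}$. ∎

### C. Choosing the density

For $0\le s\le1/4$, assign each coordinate independently to $A_1$, $A_2$, or $A_3$ with probability $s$ each, and otherwise to the set $R$ of untouched coordinates. Let $E_s$ denote expectation over this partition. Define a measure on configurations of sets and probes by

$$\nu(\mathcal F)=E_s\int_{\mathcal F}d(a_1)^2\,d(a_2)^2\,d(a_3)^2\,da_1\,da_2\,da_3.$$

Given the sets, this is a product of three measures, each of mass at most 1 by (5). Let $\mathcal E$ be the event that

$$\sum_{i\in R}\Delta(\rho_i^{a_j},\rho_i^{a_3})\le32B\qquad\text{for }j=1,2. \tag{7}$$

**Lemma 10.** *For some $s\in(0,1/4)$, we have $\nu(\mathcal E)\ge e^{-2B}/4$.*

*Proof:* Consider moving a coordinate $i$ from $R$ to $A_j$. Integrating over the new factor $u$ of $a_j$ multiplies $W$ by

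$$\int\langle u,\rho_i^{a_j}u\rangle\langle u,\rho_i^au\rangle\,du=\frac{1+\operatorname{tr}(\rho_i^{a_j}\rho_i^a)}2=1-\frac12\Delta(\rho_i^{a_j},\rho_i^a).$$

Let $y(s)=E_s[Y]$, a polynomial in $s$, and let $D=\sum_{i\in R}\sum_{j=1}^3\Delta(\rho_i^{a_j},\rho_i^a)$. Differentiating one coordinate at a time gives

$$-y'(s)=\frac1{2(1-3s)}\,E_s\int WD.$$

Now $y(0)=1$, and $y\ge e^{-B}$ throughout by Lemma 9. The mean value theorem, applied to $\ln y$, gives an $s\in(0,1/4)$ with $-y'(s)\le4By(s)$. For this $s$ we have $E_s\int WD\le8By(s)$.

By Markov's inequality, the configurations with $D\le16B$ carry $W$-weight at least $y(s)/2$. By (6), they all lie in $\mathcal E$. The Cauchy–Schwarz inequality and (5) now give

$$\frac{e^{-B}}2\le E_s\int_{\mathcal E}W\le\nu(\mathcal E)^{1/2}\left(E_s\int d(a)^2\,da\right)^{1/2}\le\nu(\mathcal E)^{1/2}.$$

∎

### D. Agreement on all coordinates

Fix $s$ from Lemma 10. For $j=1,2$, let

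$$D_j=\sum_{i\notin A_j\cup A_3}\Delta(\rho_i^{a_j},\rho_i^{a_3}).$$

The sum in (7) is a random subsum of $D_j$, so it is unlikely to be small when $D_j$ is large.

**Lemma 11.** $\nu(D_1\le140B\text{ and }D_2\le140B)\ge e^{-3B}$.

*Proof:* We bound the measure of the event that (7) holds for $j=1$ while $D_1>140B$. This event does not involve $a_2$, so by (5) we may drop the integral over $a_2$.

Fix $A_1,A_3,a_1,a_3$; the total mass of these choices is at most 1. The terms $\Delta_i\in[0,1]$ of $D_1$ are now fixed. Each $i\notin A_1\cup A_3$ lies in $R$ independently, with probability $(1-3s)/(1-2s)\ge1/2$. Using $1-e^{-t}\ge t/2$ on $[0,1]$,

$$E\left[e^{-\sum_{i\in R}\Delta_i}\right]\le\prod_i\left(1-\frac{\Delta_i}4\right)\le e^{-D_1/4}.$$

By Markov's inequality, the event has measure at most $e^{32B-35B}=e^{-3B}$. The same holds for $j=2$. Removing both events from $\mathcal E$ leaves measure at least $e^{-2B}/4-2e^{-3B}\ge e^{-3B}$, since $e^B\ge2^{17}$. ∎

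### E. Proof of Theorem 8

The choices of $A_1,A_2,a_1,a_2$ have total mass at most 1. By Lemma 11, we can fix them so that

$$E_{A_3}\int_{D_1,D_2\le140B}d(a_3)^2\,da_3\ge e^{-3B}. \tag{8}$$

Here $A_3$ contains each coordinate outside $A_1\cup A_2$ independently, with probability $s/(1-2s)\le1/2$.

Let $\rho_i=\rho_i^{a_1}$ for $i\notin A_1$, and $\rho_i=\rho_i^{a_2}$ for $i\in A_1$. This is well defined because $A_1$ and $A_2$ are disjoint. Let $p_i$ be a top unit eigenvector of $\rho_i$, and let $p=\prod_ip_i$. The other eigenvalues of $\rho_i$ are at most $1/2$, so $Q_i\preceq2(I-\rho_i)$. Every probe $a_3$ counted in (8) therefore satisfies

$$\sum_{i\notin A_3}\operatorname{tr}(Q_i\rho_i^{a_3})\le2(D_1+D_2)\le560B.$$

Let $M=\exp\left(-\sum_{i\notin A_3}Q_i\right)$. For these probes, Jensen's inequality gives $\langle f_{a_3},Mf_{a_3}\rangle\ge d(a_3)e^{-560B}$. From $0\preceq M\preceq I$, (5), and (8) we obtain

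$$E_{A_3}\langle f,Mf\rangle\ge E_{A_3}\left[\langle f,Mf\rangle^2\right]\ge e^{-1123B}.$$

On the other hand, $e^{-Q_i}=I-(1-1/e)Q_i$, and each coordinate avoids $A_3$ independently with probability at least $1/2$. Hence

$$E_{A_3}[M]\preceq\bigotimes_i(I-Q_i/4)=(3/4)^{N_p}.$$

Since $(3/4)^3\le1/2$, Jensen's inequality gives $\langle f,2^{-N_p}f\rangle\ge e^{-3369B}=\delta^C$.

The eigenvalues of $N_p$ above $k$ contribute at most $2^{-k-1}\le\delta^C/2$ to this quantity, which proves the claim about $V_k(p)$. The last claim follows by expanding in the product basis of $V_k(p)$. ∎

### F. Bounded functions and the modular law

For bounded functions, $p$ can be taken to be the exponential of a modular function.

**Theorem 12.** *Let $|f|\le1$, $0<\delta\le1/2$, and $\operatorname{ex}(f)\ge\delta$. Then there are a modular $w$ and a function $q$ of degree $O(\log(1/\delta))$, with $\|q\|=1$, such that $|\langle e^{iw}q,f\rangle|\ge\delta^{O(1)}$.*

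*Proof:* By (1), $\delta\le\|f\|^4\le1$. Theorem 8, applied to $f/\|f\|$, gives a unit product function $p$ with $\langle f,2^{-N_p}f\rangle\ge\beta$, where $\beta=\delta^{C+1/2}$.

Write $p_i=|p_i|\chi_i$ with $|\chi_i|\equiv1$. Then $\chi=\prod_i\chi_i$ equals $e^{iw}$ for a modular $w$. Put $t_i=1-|\langle p_i,\chi_i\rangle|^2=1-(E|p_i|)^2$. By (4) and $|f|\le1$,

$$\beta\le E_S\prod_{i\in S}(E|p_i|)^2=\prod_i(1-t_i/2).$$

Hence $\sum_it_i\le2\ln(1/\beta)$.

Let $Q_i'=I-\chi_i\chi_i^*$. Inequality (6) for rank-one projections gives $Q_i'\preceq2Q_i+2t_iI$. Therefore

$$I-Q_i/2\preceq(1+t_i/2)I-Q_i'/4\preceq(1+t_i)(I-Q_i'/4).$$

Taking tensor products, $\langle f,(3/4)^{N_\chi}f\rangle\ge\beta\prod_i(1+t_i)^{-1}\ge\beta^3$. So for some $k=O(\log(1/\delta))$, the projection of $f$ on $V_k(\chi)$ has squared norm at least $\beta^3/2$. Normalized, this projection is the required function $e^{iw}q$. ∎

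**Corollary 13.** *Let $F:2^{[n]}\to\mathbb R$ and $0<\delta\le1/2$. Suppose that, for independent $X,Y$,*

$$\left|E\,e^{i(F(X)+F(Y)-F(X\cup Y)-F(X\cap Y))}\right|\ge\delta.$$

*Then there is a modular $w$ such that $e^{i(F-w)}$ has Fourier weight $\delta^{O(1)}$ on its first $O(\log(1/\delta))$ levels.*

*Proof:* Condition on $(X\cap Y,X\cup Y)$. The Cauchy–Schwarz inequality gives $\operatorname{ex}(e^{iF})\ge\delta^2$, and Theorem 12 applies. ∎

### G. Stability for every rank

**Theorem 14.** *Let $\|f\|=1$. Suppose that for an $\alpha$ fraction of the cuts $S$, the function $f$ is within $\epsilon$ in norm of a function of rank at most $r$ across $S$. Let $0<\delta\le1/2$ and $L=r/(\alpha\delta)$. Then there are $k=O(\log L)$, $t\le L^{O(1)}$, and unit product functions $p^1,\dots,p^t$ such that*

$$\|f-g\|\le\epsilon+\delta\qquad\text{for some }g\in V_k(p^1)+\cdots+V_k(p^t).$$

*The tensor rank of $g$ is at most $L^{O(\log(nm))}$.*

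*Proof:* Take $c_S$ to be a best rank-$r$ approximation of $f$ across $S$, so that $\|c_S\|\le1$. Let $g$ be the orthogonal projection of $f$ on the sum of the spaces chosen so far, and let $h=f-g$.

Suppose that $\|h\|>\epsilon+\delta$, and let $\hat h=h/\|h\|$. Then $\langle\hat h,f\rangle=\|h\|$, so $|\langle\hat h,c_S\rangle|\ge\delta$ for an $\alpha$ fraction of the cuts. By Observation 3, $\operatorname{ex}(\hat h)\ge\alpha\delta^4/r\ge L^{-4}$. Theorem 8 supplies a space $V_k(p)$ on which the projection of $h$ has squared norm at least $\delta^2L^{-4C}/2$.

Adding this space decreases $\|h\|^2$ by at least that amount. So the process stops after $L^{O(1)}$ steps. Each space is spanned by at most $(nm)^k$ product functions, which bounds the tensor rank. ∎

**Corollary 15.** *Let $r\ge2$ and $0<\delta\le1/2$.*

*(i) A tensor of order $n$ with rank at most $r$ across every cut is approximated, to relative Frobenius error $\delta$, by a tensor of rank $(r/\delta)^{O(\log(nr))}$.*

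*(ii) Suppose that the partial derivatives of each order of a complex form of degree $n$ span a space of dimension at most $r$. Then the form is approximated, to relative error $\delta$ in the Bombieri norm, by a sum of $(r/\delta)^{O(\log(nr))}$ $n$-th powers of linear forms.*

*Proof:* The singleton cuts allow us to assume $m\le r$, so (i) is the case $\epsilon=0$ of Theorem 14.

For (ii), regard the form as a symmetric tensor. Its Frobenius norm is the Bombieri norm, and its rank across $S$ is the dimension of the space of derivatives of order $|S|$. By Banach's theorem [1], the largest correlation of a symmetric tensor with a unit product is attained at some $u^{\otimes n}$. Repeat the proof of Theorem 14 using the last claim of Theorem 8, adding one such power in each step. The residual stays symmetric, and each step decreases its squared norm by at least $(\delta/r)^{O(\log(nr))}$. ∎

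## V. Lower bounds

We use Warren's bound [22], in the form that $s$ real polynomials of degree at most $d$ in $v$ variables have at most $(O(ds))^v$ sign patterns. For a set function of tensor rank at most $R$, the real parts of its values and of its Fourier coefficients are polynomials of degree $n$ in $4Rn$ real parameters.

**Theorem 16.** *Let $n$ be large and $8\le k\le\sqrt n$. Under the uniform distribution on $2^{[n]}$, there is a unit function $f$ such that:*

*(i) $\sigma_1(f,S)^2\ge3^{-k}$ for every cut $S$;*

*(ii) for every $R$, each unit function $g$ of tensor rank at most $R$ has $|\langle f,g\rangle|^2\le O(Rn^{-k/4})$.*

*Proof:* Let $N=\binom nk\ge n^{k/2}$ and $f(X)=N^{-1/2}\sum_{|T|=k}s_T(-1)^{|X\cap T|}$, with independent uniform signs $s_T$. The terms supported on the larger side of a cut form a function of rank one across it. They carry weight at least $\binom{\lceil n/2\rceil}k/N\ge3^{-k}$, which gives (i).

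For $g$ as in (ii), round each $\operatorname{Re}\hat g(T)$, $|T|=k$, toward zero to a multiple of $1/N$. This changes $\sum_Ts_T\operatorname{Re}\hat g(T)$ by at most 1. The rounded vector has norm at most 1, and is determined by the signs of $O(N^2)$ polynomials. So it has $\exp(O(Rn\log N))$ possible values.

By Hoeffding's inequality and a union bound over these values and over $R$, some choice of signs gives $\operatorname{Re}\langle f,g\rangle\le O\left(\sqrt{Rn\log N/N}\right)$ for all such $g$. The class is closed under multiplication by unimodular scalars, and $n\log N/N\le n^{2-k/2}\le n^{-k/4}$. This gives (ii). ∎

By (i), $\operatorname{ex}(f)\ge9^{-k}$. By (ii), the weight of $f$ on any $V_j(p)$ is $O((2n)^jn^{-k/4})$. So in Theorem 8, both the order $\log(1/\delta)$ of the degree and the factor $\log n$ in the last claim are optimal.

The same $f$ satisfies the hypothesis of Theorem 14 with $r=\alpha=1$ and $\epsilon=\sqrt{1-3^{-k}}$. For $\delta=3^{-k}/4$ we have $(\epsilon+\delta)^2\le1-\delta$. By (ii), every function within $\epsilon+\delta$ of $f$ then has tensor rank $\Omega(\delta n^{k/4})=(1/\delta)^{\Omega(\log n)}$.

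Finally, we return to the $\ell_\infty$-distance used in [5].

**Theorem 17.** *For infinitely many $n$ there is a function $F:2^{[n]}\to\mathbb R$ with the following properties. Across every cut, $F$ is within 1 in the $\ell_\infty$-distance of a function of rank $O(\log n)$. Every function of tensor rank at most $2^{n^{1/4}}$ is at $\ell_\infty$-distance more than $\frac1{10}\log_2n$ from $F$.*

*Proof:* Let $t$ be a large prime and take the ground set $\mathbb F_t^2$, so that $n=t^2$. Let $\mathcal G$ consist of the graphs of the polynomials of degree at most $\sqrt t$. Then $M=|\mathcal G|\ge t^{\sqrt t}$, and two distinct graphs share at most $\sqrt t$ points.

For $\mathcal A\subseteq\mathcal G$, let $\kappa(X)$ be the least number of sets needed to cover $X$, using members of $\mathcal A$ and singletons. Let $F_{\mathcal A}=\log_2(1+\kappa)$. The function $\kappa$ is monotone and subadditive. Hence $F_{\mathcal A}(X)$ is within 1 of

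$$1+\max\left(\lfloor F_{\mathcal A}(X\cap S)\rfloor,\ \lfloor F_{\mathcal A}(X\setminus S)\rfloor\right),$$

which has rank $O(\log n)$ across $S$.

On $\mathcal A$ we have $F_{\mathcal A}=1$. On $\mathcal G\setminus\mathcal A$ we have $\kappa\ge\sqrt t$, and so $F_{\mathcal A}\ge\frac14\log_2n$. If $g$ is within $\frac1{10}\log_2n$ of $F_{\mathcal A}$, then the signs of $\operatorname{Re}g-\frac18\log_2n$ on $\mathcal G$ determine $\mathcal A$.

If every $\mathcal A$ admitted such a $g$ of tensor rank at most $R$, Warren's bound would give $2^M\le(O(nM))^{4Rn}$. For large $t$, this fails when $R\le2^{\sqrt t}$. ∎
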